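\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Zb}{\overline{Z}}

\begin{document}

\title[Hybrid barrier strategies in the dual model]{Hybrid barrier strategies in the dual model:
a short proof of optimality by mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P\'erez and Yamazaki \cite{PY} solved the dividend problem in which payments can be made both at Poisson times and continuously, at different proportional costs. For a spectrally positive L\'evy process with non-monotone paths and finite positive mean, they proved that a hybrid barrier strategy, or one of its two pure forms, is optimal. We give a short proof under the same assumptions. It rests on the observation that the value function is a mixture, with respect to an explicit positive measure, of translates of the value function of the classical dividend problem. The optimal barriers are the endpoints of the support of this measure. No fluctuation identity for the controlled process is needed, and the hybrid, pure periodic and pure continuous cases are verified together.

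\medskip
\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 91G05.
\end{abstract}

\maketitle

\section{Introduction}

De Finetti's problem asks how a company should pay out its surplus so that the expected net present value (NPV) of the dividends paid before ruin is as large as possible. In the dual model the surplus is a spectrally positive L\'evy process. Bayraktar et al.\ \cite{BKY} showed that reflection at a barrier is then optimal. P\'erez and Yamazaki \cite{PYper} proved the analogous result when payments are allowed only at the arrival times of an independent Poisson process.

We consider the problem of Avanzi et al.\ \cite{ATW}, in which both kinds of payment are available. A unit paid at a Poisson time is worth $1$, and a unit paid at a freely chosen time is worth $\beta$. A \emph{hybrid barrier strategy} pays the excess over a level $a$ at the Poisson times and reflects the surplus at a level $b\ge a$. Let $q$ be the discount rate and $r$ the Poisson rate. Extending the Brownian result of \cite{ATW}, P\'erez and Yamazaki \cite[Theorem 7.1]{PY} proved that, in the dual model with finite positive mean, such a strategy is optimal when $r/(q+r)<\beta<1$. They expressed the barriers and the value through scale functions, and deduced the remaining cases from \cite{BKY,PYper}.

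The proof in \cite{PY} first computes the NPV of every hybrid barrier strategy. This requires the identities for Parisian reflection of \cite{APY}, extended by excursion theory. The resulting formula is differentiated to obtain two smooth fit equations, these are shown to have a solution (one of them possibly as an inequality), and the variational inequalities are checked on three regions. We know of no other proof. Later work adds fixed costs in the Brownian model \cite{ALW}, or uses pathwise and dynamic programming methods for problems in which capital injections prevent ruin \cite{MNP,Noba}.

Our aim is to prove the same theorem without computing any NPV beforehand. There are three steps.
\begin{enumerate}
\item We state the verification lemma in a form that both bounds the NPV of every strategy and identifies the NPV of the barrier strategy. It is then enough to exhibit one suitable function.

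\item We look for this function among the mixtures $w=\int V_c\,\rho(\diff c)$, where $V_c$ is the value function of \cite{BKY}, translated so that its barrier lies at $c$. Such a mixture is automatically concave and smooth enough. The nonlocal variational inequality follows from the scalar inequality
\[
q\,\rho([0,y])\ \ge\ r\,(1-w'(y))^+ ,\qquad y\ge0 .
\]

\item We write down a measure that satisfies this inequality, with equality to the left of the upper end of its support. We then slide the measure along the line until $w(0)=0$.
\end{enumerate}

Apart from standard stochastic calculus, we use only the Laplace transform, monotonicity and continuity of the scale function $W^{(q)}$, which is never differentiated. The case where the lower barrier is zero needs no separate argument, and the optimality theorems of \cite{BKY,PYper} are not used. The formulas of \cite{PY} for non-optimal barriers, which are of independent interest, are neither needed nor reproved.

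Several ingredients are known. The variational inequalities are those of \cite{ATW,PY}, and the verification argument is the usual one. The generator identity for $V_c$ is contained in the proof of \cite[Theorem 2.1]{BKY}; we include a direct proof. The constant $\epsilon$ in Section \ref{sec_selection} appears in \cite{PY}. Treating a representing measure as the unknown is a familiar idea in optimal stopping \cite{MS} and impulse control \cite{Chr}, where the Green kernel plays the role of $V_c$. Our contribution is the explicit mixture and the proof that it yields.

Sections \ref{sec_problem} and \ref{sec_hybrid} describe the problem and the strategies. Sections \ref{sec_verification}, \ref{sec_mixtures} and \ref{sec_selection} carry out the three steps, and Section \ref{sec_optimality} combines them into the main theorem. The appendix checks that our barriers and value function are those of \cite{PY}. We write $y^+:=\max(y,0)$ and $\Delta\zeta(t):=\zeta(t)-\zeta(t-)$, and $\delta_c$ denotes the unit mass at $c$.

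\section{Problem formulation}\label{sec_problem}

\subsection{The L\'evy process}
Let $X$ be a L\'evy process that has no negative jumps and is not a subordinator. We write $\E_x$ for expectation when $X(0-)=X(0)=x$. As in \cite{PY}, we assume throughout that
\[
\mu:=\E_0[X(1)]\in(0,\infty).
\]
The L\'evy measure $\Pi$ then satisfies $\int_{(0,\infty)}(z\wedge z^2)\,\Pi(\diff z)<\infty$, and
\[
X(t)=X(0)+\mu t+\sigma B(t)+\int_{(0,t]\times(0,\infty)}z\,\widetilde J(\diff s,\diff z),
\]
where $\sigma\ge0$, $B$ is a standard Brownian motion and $\widetilde J$ is the compensated jump measure. The Laplace exponent and the generator are
\begin{align}
\psi(\theta)&:=\log\E_0\big[\ee^{-\theta X(1)}\big]=-\mu\theta+\frac{\sigma^2}{2}\theta^2+\int_{(0,\infty)}(\ee^{-\theta z}-1+\theta z)\,\Pi(\diff z),\quad\theta\ge0,\label{psi}\\
\cL g(x)&:=\mu g'(x)+\frac{\sigma^2}{2}g''(x)+\int_{(0,\infty)}\big[g(x+z)-g(x)-zg'(x)\big]\,\Pi(\diff z).\label{gen}
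\end{align}
The term containing $g''$ is omitted if $\sigma=0$.

We call $g\in C^1(\R)$ \emph{regular} if $g'$ is bounded and Lipschitz on every half-line $[x_0,\infty)$ and if, when $X$ has unbounded variation, $g\in C^2(\R)$. For such $g$, the integrand in \eqref{gen} is $O(z\wedge z^2)$ uniformly in $x\ge x_0$. Hence $\cL g$ is continuous, and it is bounded on each of these half-lines.

\subsection{The dividend problem}
Fix $q,r>0$ and $\beta\ge0$. Let $N$ be a Poisson process of rate $r$, independent of $X$, with arrival times $T(1)<T(2)<\cdots$. Almost surely, $X$ and $N$ have no common jump. We use the usual augmentation of the filtration generated by $(X,N)$.

A strategy is a pair $\pi=(L_c,L_p)$ of nondecreasing, right-continuous, adapted processes with $L_c(0-)=L_p(0-)=0$, such that $L_p(t)=\int_{[0,t]}\nu(s)\,\diff N(s)$ for an adapted c\`agl\`ad process $\nu$. Its surplus and ruin time are
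\[
U:=X-L_c-L_p,\qquad \eta:=\inf\{t>0:U(t)<0\}.
\]
It is \emph{admissible} if $\Delta L_c(t)+\Delta L_p(t)\le U(t-)+\Delta X(t)$ for all finite $t\le\eta$. By this condition and right-continuity,
\begin{equation}\label{U}
0\le U(t)\le X(t)\quad\text{for finite }t\le\eta,\qquad U(\eta)=0\quad\text{on }\{\eta<\infty\}.
\end{equation}
For $x\ge0$, the expected NPV and the value function are
\[
v_\pi(x):=\E_x\Big[\int_{[0,\eta]}\ee^{-qt}\big(\beta\,\diff L_c(t)+\diff L_p(t)\big)\Big],\qquad v(x):=\sup_{\pi\text{ admissible}}v_\pi(x).
\]

\section{Hybrid barrier strategies}\label{sec_hybrid}

Let $0\le a\le b\le\infty$ with $a<\infty$. The strategy $\pi_{a,b}$ is defined recursively, starting from $T(0):=0$ and $y_0:=X(0)$. For $T(i)\le t<T(i+1)$, the surplus is reflected at $b$:
\[
L_c(t):=L_c(T(i)-)+\sup_{T(i)\le s\le t}\big(y_i+X(s)-X(T(i))-b\big)^+ .
\]
At $T(i+1)$, any excess over $a$ is paid as a periodic dividend, which leaves $y_{i+1}:=U(T(i+1)-)\wedge a$. We use only the following properties:
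\begin{itemize}
\item $U(t)\le b$ for all $t\ge0$, and $\diff L_c$ is carried by $\{t:U(t)=b\}$;
\item at each arrival time $t$ of $N$, we have $\Delta L_c(t)=0$ and $\Delta L_p(t)=(U(t-)-a)^+$.
\end{itemize}
The strategy is admissible, because $X$ has no negative jumps and each lump payment leaves the surplus at $a$ or $b$. It is \emph{pure periodic} if $b=\infty$ and \emph{pure continuous} if $a=b$. We write $v_{a,b}$ for its expected NPV.

\section{Sufficient conditions for optimality}\label{sec_verification}

For $x\ge0$, let
\begin{equation}\label{M}
\cM w(x):=\max_{0\le l\le x}\{l+w(x-l)-w(x)\}=\max_{0\le l\le x}\int_{x-l}^x(1-w'(y))\,\diff y .
\end{equation}
In the next lemma, $w$ is not assumed to be the NPV of a strategy.

\begin{lemma}[Verification lemma]\label{lem_ver}
Let $0\le a\le b\le\infty$ with $a<\infty$, and let $w$ be regular with $w(0)=0$. Suppose that, for every $x\ge0$,
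\begin{enumerate}
\item[(V1)] $w'(x)\ge\beta$, with equality if $x\ge b$;
\item[(V2)] $(\cL-q)w(x)+r\cM w(x)\le0$, with equality if $x\le b$;
\item[(V3)] if $x\le b$, the maximum in \eqref{M} is attained at $l=(x-a)^+$.
\end{enumerate}
Then $v=v_{a,b}=w$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Fix $x\ge0$, $t>0$ and an admissible strategy $\pi$. Put $\tau:=t\wedge\eta$ and $Y(s):=U(s-)+\Delta X(s)$, and let $L_c^0$ be the continuous part of $L_c$. We apply It\^o's formula, or in the bounded variation case the change of variables formula for $C^1$ functions \cite[Theorems II.32 and II.31]{Protter}:
\begin{equation}\label{ito}
\begin{split}
\ee^{-q\tau}w(U(\tau))-w(x)={}&\int_0^\tau\ee^{-qs}(\cL-q)w(U(s))\,\diff s-\int_0^\tau\ee^{-qs}w'(U(s))\,\diff L_c^0(s)\\
&+\sum_{0\le s\le\tau}\ee^{-qs}\big[w(U(s))-w(Y(s))\big]+I,
\end{split}
\end{equation}
where
\[
I:=\sigma\int_0^\tau\ee^{-qs}w'(U(s-))\,\diff B(s)+\int_{(0,\tau]\times(0,\infty)}\ee^{-qs}\big[w(U(s-)+z)-w(U(s-))\big]\,\widetilde J(\diff s,\diff z).
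\]
We have $\E_x[I]=0$, because $w'$ is bounded on $[0,\infty)$ and $\int(z\wedge z^2)\,\Pi(\diff z)<\infty$.

For $s\le\tau$, condition (V1) gives $w'(U(s))\,\diff L_c^0(s)\ge\beta\,\diff L_c^0(s)$, and also the first inequality in
\begin{align*}
w(U(s))+\beta\Delta L_c(s)+\Delta L_p(s)&\le w\big(Y(s)-\Delta L_p(s)\big)+\Delta L_p(s)\\
&\le w(Y(s))+\cM w(U(s-))\,\Delta N(s).
\end{align*}
The second holds because $L_p$ jumps only when $N$ does, and then $Y(s)=U(s-)$. We insert these bounds in \eqref{ito}, take expectations, and replace $\diff N(s)$ by its compensator $r\,\diff s$. With (V2), this yields
\begin{multline}\label{bound}
\E_x\Big[\int_{[0,\tau]}\ee^{-qs}\big(\beta\,\diff L_c(s)+\diff L_p(s)\big)\Big]+\E_x\big[\ee^{-q\tau}w(U(\tau))\big]\\
\le w(x)+\E_x\Big[\int_0^\tau\ee^{-qs}\big((\cL-q)w+r\cM w\big)(U(s))\,\diff s\Big]\le w(x).
\end{multline}
Integrability follows from \eqref{U}, since $w$, $\cL w$ and $\cM w$ grow at most linearly on $[0,\infty)$ and $\E_x|X(s)|=O(1+s)$. For $\pi=\pi_{a,b}$, every inequality in this paragraph is an equality, by (V1)--(V3) and the properties listed in Section \ref{sec_hybrid}.

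Finally, \eqref{U} and $w(0)=0$ give $|\ee^{-q\tau}w(U(\tau))|\le C\ee^{-qt}|X(t)|$ for a constant $C$. The expectation of this bound tends to $0$ as $t\to\infty$. Monotone convergence in \eqref{bound} therefore gives $v_\pi(x)\le w(x)$, with equality for $\pi_{a,b}$.
\end{proof}

\section{Mixtures of the classical value function}\label{sec_mixtures}

\subsection{Scale functions}
We recall the following facts from \cite[Chapter 8]{K}. For $\gamma>0$, let $\Phi(\gamma)$ be the positive root of $\psi(\theta)=\gamma$; it is strictly increasing in $\gamma$. The scale function $W^{(\gamma)}:\R\to[0,\infty)$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and satisfies
\begin{equation}\label{W}
\int_0^\infty\ee^{-\theta y}W^{(\gamma)}(y)\,\diff y=\frac1{\psi(\theta)-\gamma},\qquad\theta>\Phi(\gamma).
\end{equation}
If $X$ has unbounded variation, then $W^{(\gamma)}(0)=0$. For $y\in\R$, put
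\[
Z^{(\gamma)}(y):=1+\gamma\int_0^yW^{(\gamma)}(u)\,\diff u,\qquad\Zb^{(\gamma)}(y):=\int_0^yZ^{(\gamma)}(u)\,\diff u .
\]
Thus $Z^{(\gamma)}(y)=1$ and $\Zb^{(\gamma)}(y)=y$ for $y\le0$. From now on,
\[
p:=q+r,\qquad\varphi:=\Phi(p),\qquad W:=W^{(q)},\qquad Z:=Z^{(q)},\qquad\Zb:=\Zb^{(q)}.
\]
By \eqref{W}, the Laplace transform of $Z^{(\gamma)}$ is $\psi(\theta)/[\theta(\psi(\theta)-\gamma)]$. Comparing transforms gives the first identity below (cf.\ \cite{LRZ}), and setting $\theta=\varphi$ gives the second:
\begin{equation}\label{conv}
Z(y)+r\int_0^yZ(y-u)W^{(p)}(u)\,\diff u=Z^{(p)}(y)\quad(y\ge0),\qquad\int_0^\infty\ee^{-\varphi u}Z(u)\,\diff u=\frac{p}{r\varphi}.
\end{equation}

\subsection{The generator of a mixture}
For $c,x\in\R$, define
\[
V_c(x):=\frac\mu q-\Zb(c-x).
\]
We have $V_c'(x)=Z(c-x)$ and, for $x\ne c$, $V_c''(x)=-qW(c-x)$. Hence $V_c$ is concave and regular.

\begin{lemma}\label{lem_V}
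For all $c,x\in\R$, we have $(\cL-q)V_c(x)=-q(x-c)^+$.
\end{lemma}

\begin{proof}
By translation we may take $c=0$. Write $V_0(x)=\mu/q+x-f(x)$, where $f(x):=\Zb(-x)+x$. The function $f$ is convex and regular, it vanishes on $[0,\infty)$, and $f''(x)=qW(-x)$ for $x\neq0$.

For $\theta>\Phi(q)$, consider the transform $\widehat g:=\int_\R\ee^{\theta x}g(x)\,\diff x$. The transforms of $f'$, $f''$ and $f(\cdot+z)$ are $-\theta\widehat f$, $\theta^2\widehat f$ and $\ee^{-\theta z}\widehat f$, and \eqref{W} gives $\theta^2\widehat f=q/(\psi(\theta)-q)$. The integrand in \eqref{gen} is nonnegative for the convex function $f$. By Tonelli's theorem and \eqref{psi}, the transform of $(\cL-q)f$ is therefore
\[
(\psi(\theta)-q)\widehat f=q/\theta^2,
\]
which is the transform of $q(-x)^+$. Both functions are continuous and vanish on $[0,\infty)$, so they are equal. Hence $(\cL-q)V_0(x)=-qx-q(-x)^+=-qx^+$.
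\end{proof}

\begin{lemma}\label{lem_mix}
Let $\rho$ be a positive measure on $[0,\infty)$ with $\int\ee^{\theta c}\rho(\diff c)<\infty$ for some $\theta>\Phi(q)$. Then $w:=\int V_c\,\rho(\diff c)$ is concave and regular, $w'(x)=\int Z(c-x)\,\rho(\diff c)$, and
\begin{equation}\label{key}
(\cL-q)w(x)+r\cM w(x)=\int_0^x\big[r(1-w'(y))^+-q\rho([0,y])\big]\,\diff y,\qquad x\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $W$ is monotone and \eqref{W} is finite, $W(y)$, $Z(y)$ and $\Zb(y)$ are $O(\ee^{\theta y})$ as $y\to\infty$. On $[x_0,\infty)$, the function $V_c'$ is bounded by $Z(c-x_0)$ and has Lipschitz constant at most $qW(c-x_0)$, and both bounds are $\rho$-integrable. By dominated convergence and Fubini's theorem, $w$ is regular, and differentiation and $\cL$ pass under the integral. Lemma \ref{lem_V} now gives
\[
(\cL-q)w(x)=-q\int(x-c)^+\rho(\diff c)=-q\int_0^x\rho([0,y])\,\diff y .
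\]
As a mixture of concave functions, $w$ is concave. Thus $1-w'$ is nondecreasing, and \eqref{M} gives $\cM w(x)=\int_0^x(1-w'(y))^+\diff y$.
\end{proof}

\section{The choice of $a^*$ and $b^*$}\label{sec_selection}

\subsection{The mixing measure}
We want the integrand in \eqref{key} to vanish between the barriers. This is a convolution equation for $\rho$, and \eqref{conv} suggests its solutions. Define $\epsilon\in[0,\infty]$ and a measure $\lambda$ on $[0,\infty)$ as follows.
\begin{enumerate}
\item[(H)] If $r/p<\beta<1$, let $\kappa:=(\beta p-r)/q\in(0,1)$, let $\epsilon>0$ be the unique solution of $\kappa Z^{(p)}(\epsilon)=1$, and put
\[
\lambda(\diff u):=\kappa\,\delta_\epsilon(\diff u)+\kappa rW^{(p)}(\epsilon-u)1_{\{0<u<\epsilon\}}\,\diff u .
\]
\item[(P)] If $\beta\le r/p$, let $\epsilon:=\infty$ and $\lambda(\diff u):=(r/p)\,\varphi\,\ee^{-\varphi u}\,\diff u$.
\item[(C)] If $\beta\ge1$, let $\epsilon:=0$ and $\lambda:=\beta\delta_0$.
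\end{enumerate}
In each case $\int\ee^{\theta u}\lambda(\diff u)<\infty$ for $\Phi(q)<\theta<\varphi$. For $s\in\R$, set
\[
\Lambda(s):=\lambda((-\infty,s]),\qquad h(s):=\int Z(u-s)\,\lambda(\diff u).
\]

\begin{lemma}\label{lem_h}
We have $h\ge\beta$ on $\R$. Moreover:
\begin{enumerate}
\item if $s<0$, then $h(s)\ge1$ and $\Lambda(s)=0$;
\item if $0\le s<\epsilon$, then $r(1-h(s))=q\Lambda(s)\ge0$;
\item if $s\ge\epsilon$, then $h(s)=\beta$ and $r(1-h(s))^+\le q\Lambda(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (2), which is void in case (C). Let $k(s):=\kappa Z^{(p)}(\epsilon-s)$ in case (H) and $k(s):=\ee^{-\varphi s}$ in case (P). For $0\le s<\epsilon$, direct integration and \eqref{conv} give, respectively,
\begin{equation}\label{Lambda}
\Lambda(s)=\frac rp\,(1-k(s)),\qquad\int_{(s,\infty)}Z(u-s)\,\lambda(\diff u)=k(s).
\end{equation}
Since $Z(u-s)=1$ for $u\le s$, we get $h=\Lambda+k$ on $[0,\epsilon)$. Hence $r(1-h)=p\Lambda-r\Lambda=q\Lambda$ there.

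In particular $h(0)=1$ in cases (H) and (P), while $h(0)=\beta\ge1$ in case (C). As $h$ is nonincreasing, (1) follows.

The total mass of $\lambda$ is $\kappa+(r/p)(1-\kappa)=\beta$ in case (H), $\beta$ in case (C), and $r/p\ge\beta$ in case (P). Since $Z\ge1$, we have $h\ge\beta$. If $s\ge\epsilon$, we are in case (H) or (C), and $h(s)=\Lambda(s)=\beta$. Then (3) holds because $\beta\ge r/p$.
\end{proof}

\subsection{Existence of the barriers}
For $\alpha\in\R$, let $\rho_\alpha$ be the image of $\lambda$ under $u\mapsto(\alpha+u)^+$. That is, we shift $\lambda$ by $\alpha$ and collect at the origin any mass that falls below it. Lemma \ref{lem_mix} applies to
\[
w_\alpha(x):=\int V_c(x)\,\rho_\alpha(\diff c)=\int\Big[\frac\mu q-\Zb\big((\alpha+u)^+-x\big)\Big]\lambda(\diff u).
\]

\begin{lemma}\label{lem_alpha}
There is a unique $\alpha^*\in(-\epsilon,\infty)$ such that $w_{\alpha^*}(0)=0$.
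\end{lemma}

\begin{proof}
The map $\alpha\mapsto\int\Zb((\alpha+u)^+)\,\lambda(\diff u)$ is continuous and tends to $0$ as $\alpha\downarrow-\epsilon$, by dominated convergence. It is strictly increasing on $(-\epsilon,\infty)$, where $\lambda((-\alpha,\infty))>0$. It tends to $\infty$ as $\alpha\to\infty$, because $\Zb(y)\ge y$. It therefore takes the positive value $\lambda([0,\infty))\,\mu/q$ exactly once.
\end{proof}

We take as barriers the endpoints of the support of $\rho_{\alpha^*}$:
\begin{equation}\label{ab}
a^*:=(\alpha^*)^+,\qquad b^*:=\alpha^*+\epsilon .
\end{equation}
Then $0\le a^*<b^*<\infty$ in case (H), $b^*=\infty$ in case (P), and $0<a^*=b^*$ in case (C).

\section{Optimality of the barrier strategies}\label{sec_optimality}

\begin{theorem}\label{main}
Let $X$ be a spectrally positive L\'evy process, not a subordinator, with mean $\mu\in(0,\infty)$. Let $q,r>0$ and $\beta\ge0$. Then the strategy $\pi_{a^*,b^*}$ given by \eqref{ab} is optimal among all admissible strategies, and
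\[
v(x)=v_{a^*,b^*}(x)=\int\Big[\frac\mu q-\Zb^{(q)}(c-x)\Big]\rho_{\alpha^*}(\diff c),\qquad x\ge0 .
\]
This function is concave and satisfies the variational inequalities {\rm(V1)} and {\rm(V2)} with $b=b^*$. The strategy has $0\le a^*<b^*<\infty$ if $r/(q+r)<\beta<1$. It is pure periodic if $\beta\le r/(q+r)$ and pure continuous if $\beta\ge1$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem_mix} and \ref{lem_alpha}, $w:=w_{\alpha^*}$ is concave and regular, and $w(0)=0$. Let $y\ge0$. Since $Z=1$ on $(-\infty,0]$, we have $Z(c^+-y)=Z(c-y)$ for all $c\in\R$. Also, $c^+\le y$ if and only if $c\le y$. Hence
\[
w'(y)=h(y-\alpha^*),\qquad\rho_{\alpha^*}([0,y])=\Lambda(y-\alpha^*).
\]
We now apply Lemma \ref{lem_h} with $s=y-\alpha^*$. First, $w'\ge\beta$ on $[0,\infty)$, with equality on $[b^*,\infty)$, which is (V1). Second, the integrand in \eqref{key} is zero on $[0,b^*)$ and nonpositive on $[b^*,\infty)$, which gives (V2). Third, $w'\ge1$ on $[0,a^*)$ and $w'\le1$ on $[a^*,b^*)$, which gives (V3) by \eqref{M}. Lemma \ref{lem_ver} completes the proof.
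\end{proof}

\appendix

\section{Agreement with the known expressions}

This appendix rewrites Theorem \ref{main} in the notation of \cite{PY}. It plays no part in the proof of optimality.

\subsection{The hybrid case}
The solution in \cite[Sections 6.2 and 7]{PY} is stated in terms of
\begin{multline*}
\Gamma(a,b;x):=\frac rp\,\Zb(a-x)-\frac{\beta\mu}q\\
+\Big(\beta-\frac rp\Big)\Big[\Zb(b-x)+r\int_0^{b-a}W(b-x-u)\Zb^{(p)}(u)\,\diff u+\frac rq\,Z(a-x)\Zb^{(p)}(b-a)\Big].
\end{multline*}
(The sum of the first two terms in the bracket is also written there as $\Zb^{(p)}(b-x)-r\int_{b-a}^{b-x}W(b-x-u)\Zb^{(p)}(u)\,\diff u$. The two forms agree because $\Zb^{(p)}=\Zb+rW*\Zb^{(p)}$, by Laplace transforms.) With the same $\epsilon$ as ours, the barriers of \cite{PY} are determined by
\[
b^*>0,\qquad a^*=(b^*-\epsilon)^+,\qquad\Gamma(a^*,b^*;0)=0,
\]
and the value function is $-\Gamma(a^*,b^*;\cdot)$. By the uniqueness in Lemma \ref{lem_alpha}, the two solutions coincide once we show that
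\begin{equation}\label{agree}
w_{b-\epsilon}(x)=-\Gamma(a,b;x)\qquad\text{for }b>0,\ a=(b-\epsilon)^+ .
\end{equation}

Put $d:=b-a$. By \eqref{Lambda}, the mass of $\rho_{b-\epsilon}$ at $a$ is $\Lambda(\epsilon-d)=(r/p)(1-\kappa Z^{(p)}(d))$. Therefore
\[
\frac{\beta\mu}q-w_{b-\epsilon}(x)=\frac rp\big(1-\kappa Z^{(p)}(d)\big)\Zb(a-x)+\kappa\Zb(b-x)+\kappa r\int_0^d\Zb(b-x-u)W^{(p)}(u)\,\diff u .
\]
Two integrations by parts give
\begin{align*}
p\int_0^d\Zb(b-x-u)W^{(p)}(u)\,\diff u={}&\Zb(a-x)Z^{(p)}(d)-\Zb(b-x)+Z(a-x)\Zb^{(p)}(d)\\
&+q\int_0^dW(b-x-u)\Zb^{(p)}(u)\,\diff u .
\end{align*}
Substituting this and using $\kappa q/p=\beta-r/p$, we obtain \eqref{agree}.

\subsection{The pure cases}
In case (C), Theorem \ref{main} says that $\Zb(b^*)=\mu/q$ and $v=\beta V_{b^*}$. Up to the factor $\beta$, this is the solution of \cite{BKY}.

In case (P), integration by parts and \eqref{conv} give $w_\alpha(0)=r\mu/(pq)-\ee^{\varphi\alpha}/\varphi$ for $\alpha\le0$. Hence $a^*>0$ if and only if $\mu>pq/(r\varphi)$. If so, two integrations by parts give
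\[
v(x)=\frac rp\Big[\frac\mu q-\Zb(a^*-x)-\frac{Z(a^*-x)}\varphi-\frac q\varphi\int_0^\infty\ee^{-\varphi u}W(a^*-x+u)\,\diff u\Big].
\]
Otherwise $\ee^{\varphi\alpha^*}=r\mu\varphi/(pq)$, and \eqref{Lambda} gives $v'(x)=r/p+(q/p)\ee^{-\varphi(x-\alpha^*)}$. Thus
\[
v(x)=\frac rp\Big[x+\frac\mu p\big(1-\ee^{-\varphi x}\big)\Big].
\]
These are the expressions of \cite{PYper} quoted in \cite[Section 8.1]{PY}, where $r\int_0^\infty\ee^{-\varphi u}W(y+u)\,\diff u$ appears as $Z^{(q)}(y,\varphi)$.

\end{document}
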